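# Convergence of Riemannian-Regularized Kalman Policy Learning via a Single Covariance Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a suitable regularizer, a steady-state Kalman gain can be learned from output data even when the noise covariances are unknown and singular. Bier and Talebi proposed such a method and derived its convergence theorem from earlier landscape and stochastic gradient analyses. We give a short, self-contained proof whose only imported result is Hoeffding's inequality for vectors. It recovers their stepsize, iteration count, trajectory length, batch size and geometric rate under their hypotheses. The constant in their optimality-gap bound is false in general, as a scalar example shows. We prove a corrected bound with no added hypothesis, and it implies the stated bound whenever an inequality used in the last step of their proof holds.

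## I. Introduction

The Kalman filter [1] requires the covariances of the process and measurement noise, and tuning it without them is a classical problem [2]. One approach treats the filter gain as a policy and runs gradient descent on the output prediction error.

This approach is dual to policy optimization for the Linear Quadratic Regulator (LQR), where gradient dominance yields global convergence [3], [4]. Talebi, Taghvaei and Mesbahi brought it to estimation with positive definite covariances [5], [6], and Belabbas and Olshevsky treated the predictor–corrector form [7]. Biased stochastic gradient descent on sublevel sets, with diminishing stepsizes, is studied in [8].

Bier and Talebi [9] allow singular covariances by adding a Riemannian regularizer whose weight decreases geometrically. Their proof takes coercivity, gradient dominance and the convergence of each inner loop from two lemmas and two theorems of [6]. It then needs a Hessian estimate built on three propositions of [4], and an induction that tracks the regularized minimizer from stage to stage. We know of no other proof.

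In this paper, we replace that chain by three observations. First, one positive semidefinite block matrix gives the gradient, gradient dominance and a descent inequality strong enough for the stepsize of [9] (§III, §V). Second, the filtering error and its derivative in the gain obey the same stable recursion, so the sampled gradient can be bounded without being expanded (§IV). Third, the output of every stage can be compared with one fixed gain, so no error is propagated between stages (§V). We also show that the constant in [9, Theorem 1] has to be corrected (§VI).

Several ingredients are known, and we reprove them. The cost-difference identity is the filtering dual of the "almost smoothness" lemma of [3], and completing the square in it is also from [3]. The compactness argument shortens that of [7, Lemma 5.1]. Differentiating a predictor recursion is standard in system identification [10]. The split into bias and sampling error, followed by a union bound, is the strategy of [6], and stopping rules for inexact gradients are analyzed in [11].

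## II. Background and Problem Formulation

Consider the system

$$x(t+1)=Ax(t)+\xi(t),\qquad y(t)=Hx(t)+\omega(t),$$

with $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R^m$. The hypotheses of [9] are in force throughout:

- The pair $(A,H)$ is known and observable.
- The vectors $x(0)$, $\xi(t)$, $\omega(t)$, $t\ge0$, have zero mean, are mutually uncorrelated, and are almost surely bounded uniformly in $t$.
- Their covariances $P_0,Q,R\succeq0$ are unknown and may be singular.

### A. Kalman Policy Parameterization

A gain $L\in\mathbb R^{n\times m}$ defines the filter $\hat x(t+1)=A\hat x(t)+Le(t)$, where $e(t)=y(t)-H\hat x(t)$ and $\hat x(0)=0$. With $A_L=A-LH$, the error $z=x-\hat x$ satisfies

$$z(t+1)=A_Lz(t)+\xi(t)-L\omega(t),\qquad e(t)=Hz(t)+\omega(t).\tag{1}$$

Let $\mathcal S=\{L:\rho(A_L)<1\}$ be the open set of stabilizing gains. For stable $F$, let $\mathbb L(F,W)=\sum_{t\ge0}F^tW(F^\top)^t$, the unique solution of $X=FXF^\top+W$. The matrices

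$$X_L=\mathbb L(A_L,Q+LRL^\top),\quad Y_L=\mathbb L(A_L^\top,H^\top H),\quad Z_L=\mathbb L(A_L,I)$$

are smooth functions on $\mathcal S$. The pair $(A_L,H)$ is observable for every $L$, so $Y_L\succ0$.

The steady-state prediction error and its optimal value are

$$J_{\rm MSE}(L)=\operatorname{tr}[HX_LH^\top]+\operatorname{tr}R,\qquad J^*=\inf_{L\in\mathcal S}J_{\rm MSE}(L).$$

We write $L^*$ for a minimizer when one exists. Subtracting the equation for $X_L$ from the covariance recursion of (1) gives

$$\mathbb E\|e(T)\|^2-J_{\rm MSE}(L)=\operatorname{tr}\big[HA_L^{T}(P_0-X_L)(A_L^{T})^\top H^\top\big].\tag{2}$$

**Notation.** For matrices, $\|\cdot\|$ is the spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. Since $\operatorname{tr}Z_L=\sum_t\|A_L^t\|_F^2$, we have

$$\|\mathbb L(F,W)\|\le\operatorname{tr}[Z_L]\,\|W\|\qquad\text{for }F\in\{A_L,A_L^\top\},\tag{3}$$

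and likewise in the Frobenius norm.

## III. Geometric Regularization and the Algorithm

The regularizer of [9] is $N(L)=\operatorname{tr}[(I+LL^\top)Y_L]$. We abbreviate their regularized cost $J_{\rm R}(\cdot,\gamma)$ by $f_\gamma=J_{\rm MSE}+\gamma N$. Put $Q_\gamma=Q+\gamma I$ and $R_\gamma=R+\gamma I$. For given $L\in\mathcal S$ and $\gamma>0$, define

$$X=\mathbb L(A_L,Q_\gamma+LR_\gamma L^\top),\quad E=LR_\gamma-A_LXH^\top,\quad V=R_\gamma+HXH^\top.$$

Cycling the trace in the series for $X$ gives

$$f_\gamma(L)-\operatorname{tr}R=\operatorname{tr}[(Q_\gamma+LR_\gamma L^\top)Y_L]=\operatorname{tr}[HXH^\top].\tag{4}$$

**Lemma 1.** *If $L$ and $L'=L+\Delta$ lie in $\mathcal S$, then*

$$f_\gamma(L')-f_\gamma(L)=\operatorname{tr}\big[Y_{L'}(E\Delta^\top+\Delta E^\top+\Delta V\Delta^\top)\big].\tag{5}$$

*Moreover, $\nabla f_\gamma(L)=2Y_LE$ and $2\|E\|\le\|X\|+\|V\|$.*

*Proof.* By the definitions of $X$, $E$ and $V$,

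$$\begin{bmatrix}X&E\\E^\top&V\end{bmatrix}=\begin{bmatrix}A_L\\-H\end{bmatrix}X\begin{bmatrix}A_L\\-H\end{bmatrix}^\top+\begin{bmatrix}L\\I\end{bmatrix}R_\gamma\begin{bmatrix}L\\I\end{bmatrix}^\top+\begin{bmatrix}Q_\gamma&0\\0&0\end{bmatrix}\succeq0.$$

Evaluating this form at $(u,-v)$, for unit vectors $u$ and $v$, gives the bound on $\|E\|$. Multiplying by $[\,I\ \ \Delta\,]$ on the left and its transpose on the right gives

$$X+E\Delta^\top+\Delta E^\top+\Delta V\Delta^\top=A_{L'}XA_{L'}^\top+L'R_\gamma L'^\top+Q_\gamma.$$

Take the trace against $Y_{L'}$. By (4) and $A_{L'}^\top Y_{L'}A_{L'}=Y_{L'}-H^\top H$, the right side becomes $\operatorname{tr}[XY_{L'}]+f_\gamma(L')-f_\gamma(L)$. This proves (5), and letting $\Delta\to0$ gives the gradient. ∎

### A. The learning algorithm

Fix $L_0\in\mathcal S$, $\gamma_0\ge\gamma_{\min}>0$, $\alpha\ge f_{\gamma_0}(L_0)$ and $\beta\in(0,1)$. Define

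$$\mathcal S_{(\alpha,\gamma)}=\{L\in\mathcal S:f_\gamma(L)\le\alpha\},\qquad\mathcal K=\mathcal S_{(\alpha,\gamma_{\min})}.$$

These sets grow as $\gamma$ decreases, and they are compact by part 1 of Proposition 2 below. Hence $f_{\gamma_{\min}}$ has a minimizer $\bar L$, and we may set

$$\kappa=\min_{\mathcal K}\lambda_{\min}(Y_L)>0,\qquad\mathcal Z=\max_{\mathcal K}\operatorname{tr}Z_L,\qquad c=\frac{\|Y_{\bar L}\|}{2\gamma_{\min}\kappa^2}.$$

Here $c$ is the constant $c(\alpha,\gamma_{\min})$ of [9].

> **Algorithm 1** (from [9]). Start at $L=L_0$. For $k=0,\dots,K$:
>
> 1. Set $\gamma=\gamma_k:=\max\{\gamma_0\beta^k,\gamma_{\min}\}$ and the tolerance $\tau=\tau_k:=(1-\beta)\alpha\gamma_k$.
> 2. *Inner loop.* Query the oracle of §IV for an estimate $g$ of $\nabla f_\gamma(L)$. Exit if $\|g\|_F^2<\tau/c$. Otherwise set $L\leftarrow L-\eta g$ and repeat.
> 3. Record $\hat L_k=L$.

Our results also hold if the exit test uses the exact gradient, as it does in the proof in [9]. That proof denotes $\hat L_k$ by $L_k$.

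We allow every stepsize $0<\eta\le1/\ell_0$, where

$$\ell_0=\frac{2\alpha}{\gamma_{\min}}\Big[\alpha+\gamma_{\min}+2\|H\|\mathcal Z\Big(\alpha+\gamma_{\min}+\frac{\alpha\mathcal Z}\kappa\Big)\Big].$$

This includes the stepsize $2/(9\ell)$ of [9]. Indeed, with $\sigma=\alpha+\gamma_{\min}+\|R\|$ and $\mathcal X=\max_{\mathcal K}\operatorname{tr}X_L$, their constant $\ell=\ell(\alpha,\gamma_{\min})$ is

$$\ell=\frac{2\alpha}{\gamma_{\min}}\Big[\sigma+2\sqrt2\,\|H\|\Big(\mathcal Z+\frac{\mathcal X}{\gamma_{\min}}\Big)\Big(\sigma+\frac{\alpha\mathcal Z}\kappa+\mathcal X+\gamma_{\min}\mathcal Z\Big)\Big],$$

which dominates $\ell_0$ term by term.

Theorem 1 of [9] makes two claims. The first is that, with probability at least $1-\delta$, an inner loop ends in $O(\ln\frac1\epsilon)$ iterations, given trajectories of length $O(\ln\frac1\epsilon)$ and batches of size $O(\frac1\epsilon\ln\frac1\delta\ln\ln\frac1\epsilon)$. The second is that

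$$f_{\gamma_k}(\hat L_k)-J^*\le(2-\beta)\,\alpha\,\gamma_k.\tag{6}$$

## IV. Data-driven Gradient Oracle

Each query draws $M$ fresh independent trajectories $y^i(0),\dots,y^i(T)$, runs the filter on them, and returns

$$g=\frac1M\sum_{i=1}^M\nabla_L\|e^i(T)\|^2+\gamma\nabla N(L).$$

Lemma 1, with $Q=R=0$ and $\gamma=1$, gives $\nabla N(L)=2Y_L\big(L-A_L\mathbb L(A_L,I+LL^\top)H^\top\big)$. The formula printed in [9, Proposition 1] has the opposite sign and omits $LL^\top$. We treat these as misprints, since that proposition requires the true gradient of $N$.

We use Hoeffding's inequality in the following form [12, Theorem 3.5]. If $U_1,\dots,U_M$ are independent zero-mean vectors in a Euclidean space and $\|U_i\|\le a$ almost surely, then for $r>0$,

$$\mathbb P\Big(\Big\|\frac1M\sum_iU_i\Big\|\ge r\Big)\le2\exp\Big(-\frac{Mr^2}{2a^2}\Big).$$

**Proposition 1 (Oracle accuracy).** *Let $\mathcal K\subset\mathcal S$ be any compact set and $\mathcal Z=\max_{\mathcal K}\operatorname{tr}Z_L$. There is $b>0$, depending only on $\mathcal K$ and the system, such that for all $L\in\mathcal K$, $\gamma>0$, $s>0$ and $T\ge2\mathcal Z\ln(2b/s)$,*

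$$\mathbb P\big(\|g-\nabla f_\gamma(L)\|_F>s\big)\le2\exp\big(-Ms^2/(32b^2)\big).$$

*Proof.* Since $I\preceq Z_L\preceq\mathcal ZI$, we have $A_LZ_LA_L^\top=Z_L-I\preceq(1-1/\mathcal Z)Z_L$. Iterating gives

$$\|A_L^t\|^2\le\mathcal Z\exp(-t/\mathcal Z).$$

So any recursion $u(t+1)=A_Lu(t)+w(t)$ with bounded input and initial value has a bounded solution, uniformly in $t$ and $L\in\mathcal K$. In particular, $z$ and $e$ in (1) are bounded.

Let a dot denote the derivative with respect to $L$ in a direction $\Delta$ with $\|\Delta\|_F=1$, and put $\Phi(t)=A_L^t$. Then

$$\dot z(t+1)=A_L\dot z(t)-\Delta e(t),\qquad\dot\Phi(t+1)=A_L\dot\Phi(t)-\Delta H\Phi(t),$$

with zero initial values. Thus $\dot e=H\dot z$ and $\dot\Phi$ are bounded too. Also, every term in the derivative of the right side of (2) is a product of bounded factors and at least one undifferentiated $A_L^T$. Hence, for some $b$ independent of $T$ and $L\in\mathcal K$,

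$$\big\|\nabla_L\|e(T)\|^2\big\|_F\le b\ \text{ a.s.},\qquad\big\|\mathbb E\nabla_L\|e(T)\|^2-\nabla J_{\rm MSE}(L)\big\|_F\le b\exp\Big(-\frac T{2\mathcal Z}\Big).$$

Here $\mathbb E$ and $\nabla_L$ commute because $\|e(T)\|^2$ is a polynomial in $L$ with bounded random coefficients.

The regularizer's gradient is exact, so the bias of $g$ is at most $s/2$. Apply Hoeffding's inequality to the centered samples with $a=2b$ and $r=s/2$. ∎

## V. Convergence Analysis

We first collect the properties of the cost. Parts 2 and 3 are a lower and an upper estimate of the same identity (5).

**Proposition 2.** *Let $\gamma\ge\gamma_{\min}$.*

1. *The set $\mathcal S_{(\alpha,\gamma)}$ is compact, and $\|Y_L\|\le\alpha/\gamma$ on it.*
2. *For $L\in\mathcal K$ and every $L'\in\mathcal S$,*
$$f_\gamma(L)-f_\gamma(L')\le\frac{\|Y_{L'}\|}{4\gamma\kappa^2}\,\|\nabla f_\gamma(L)\|_F^2.\tag{7}$$
3. *If the segment from $L$ to $L'=L+\Delta$ lies in $\mathcal S_{(\alpha,\gamma)}$, then*
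$$f_\gamma(L')-f_\gamma(L)-\langle\nabla f_\gamma(L),\Delta\rangle\le\tfrac12\ell_0\|\Delta\|_F^2.\tag{8}$$

*Proof.* 1) On this set,

$$N(L)=\operatorname{tr}Y_L+\sum_{t\ge0}\|HA_L^tL\|_F^2\le\alpha/\gamma.$$

Telescoping $A^t-A_L^t$ gives

$$HA^tL=HA_L^tL+\sum_{i=0}^{t-1}(HA_L^iL)(HA^{t-1-i}L).$$

By induction, $HL,HAL,\dots,HA^{n-1}L$ are bounded on the set. By observability, so is $L$.

For closedness, let points $L_i$ of the set converge to $L$. A subsequence of $Y_{L_i}$ converges to some $Y\succeq0$ with $Y=A_L^\top YA_L+H^\top H$. If $A_Lv=\lambda v$ with $v\ne0$, then $(1-|\lambda|^2)v^*Yv=\|Hv\|^2>0$ by observability. Hence $L\in\mathcal S$, and $f_\gamma(L)\le\alpha$ by continuity.

2) Since $V\succeq\gamma I$, completing the square gives

$$E\Delta^\top+\Delta E^\top+\Delta V\Delta^\top\succeq-EE^\top/\gamma.$$

Insert this in (5), and use $\|\nabla f_\gamma(L)\|_F=2\|Y_LE\|_F\ge2\kappa\|E\|_F$.

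3) Differentiating the equation for $Y_L$ in the direction $\Delta$ gives $\dot Y_L=-\mathbb L(A_L^\top,W+W^\top)$, where $W=A_L^\top Y_L\Delta H$. From $A_L^\top Y_LA_L\preceq Y_L$ we get $\|A_L^\top Y_L\|\le\|Y_L\|\le\alpha/\gamma$. Both facts hold at each point of the segment, so (3) and integration yield

$$\|Y_{L'}-Y_L\|_F\le2\mathcal Z\|H\|(\alpha/\gamma)\|\Delta\|_F.$$

By (5), the left side of (8) equals

$$\operatorname{tr}[Y_{L'}\Delta V\Delta^\top]+2\langle(Y_{L'}-Y_L)E,\Delta\rangle\le\frac\alpha\gamma\big(\|V\|+4\mathcal Z\|H\|\|E\|\big)\|\Delta\|_F^2.$$

By (4) and (3),

$$\|V\|\le\alpha+\gamma,\qquad\|X\|\le\mathcal Z\operatorname{tr}[Q_\gamma+LR_\gamma L^\top]\le\alpha\mathcal Z/\kappa.$$

Lemma 1 then gives $2\|E\|\le\alpha+\gamma+\alpha\mathcal Z/\kappa$. The resulting coefficient of $\|\Delta\|_F^2$ decreases in $\gamma$ and equals $\ell_0/2$ at $\gamma_{\min}$. ∎

We can now prove convergence. The gap bound involves

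$$\nu=\frac{f_{\gamma_{\min}}(\bar L)-J^*}{\gamma_{\min}},$$

the increase in optimal cost per unit of regularization. If $L^*$ exists, then $f_{\gamma_{\min}}(\bar L)\le f_{\gamma_{\min}}(L^*)$ gives $\nu\le N(L^*)$, whatever the value of $\gamma_{\min}$.

**Theorem 1.** *Let $0<\eta\le1/\ell_0$, for instance $\eta=2/(9\ell)$. For $\epsilon>0$ and $\delta\in(0,1)$, put*

$$s=\frac13\sqrt{\frac\epsilon c},\qquad\mu=\frac{3\eta\gamma_{\min}^2\kappa^2}{2\alpha},\qquad j_\epsilon=\Big\lceil\frac1\mu\ln\Big(1+\frac\alpha{\eta s^2}\Big)\Big\rceil,$$

*and suppose that*

$$T\ge2\mathcal Z\ln\frac{2b}s,\qquad M\ge\frac{32b^2}{s^2}\ln\frac{2(j_\epsilon+1)}\delta.\tag{9}$$

1. *Let $\gamma\ge\gamma_{\min}$ and $\tau\ge\epsilon$. With probability at least $1-\delta$, an inner loop started in $\mathcal S_{(\alpha,\gamma)}$ stays in that set and exits after at most $j_\epsilon$ updates.*
2. *Let $\epsilon\le\tau_K$, and replace $\delta$ by $\delta/(K+1)$ in (9). With probability at least $1-\delta$, every inner loop of Algorithm 1 exits after at most $j_\epsilon$ updates, and for all $k\le K$,*
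$$f_{\gamma_k}(\hat L_k)-J^*\le\nu\max\{\gamma_0\beta^k,\gamma_{\min}\}+(1-\beta)\alpha\gamma_{\min}.\tag{10}$$
*In particular, (6) holds if $\nu\le\alpha$.*

*Proof.* 1) Call a query *bad* if it is made at a gain in $\mathcal K$ and its error exceeds $s$. Batches are fresh, so by Proposition 1 each query is bad with conditional probability at most $\delta/(j_\epsilon+1)$ given the past. With probability at least $1-\delta$, none of the first $j_\epsilon+1$ queries is bad. We work on this event and consider only these queries.

Suppose the loop does not exit at $L\in\mathcal S_{(\alpha,\gamma)}$, and write $G=\nabla f_\gamma(L)$. Under either exit test,

$$\|G\|_F\ge\sqrt{\tau/c}-s\ge2s\ge2\|g-G\|_F.$$

Let $t$ be the largest number in $[0,\eta]$ for which the segment from $L$ to $L-tg$ lies in the closed set $\mathcal S_{(\alpha,\gamma)}$. Since $\langle G,g\rangle>0$, we have $t>0$. By (8) and $t\ell_0\le1$,

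$$f_\gamma(L-tg)-f_\gamma(L)\le-t\langle G,g\rangle+\frac t2\|g\|_F^2=\frac t2\big(\|g-G\|_F^2-\|G\|_F^2\big)\le-\frac{3t}8\|G\|_F^2.$$

Thus $f_\gamma(L-tg)<\alpha$, so $L-tg$ is interior to the set, and maximality forces $t=\eta$. The update therefore stays in $\mathcal S_{(\alpha,\gamma)}$ and lowers the cost by at least $\frac38\eta\|G\|_F^2$.

Let $D_j\ge0$ be the value of $f_\gamma-\min f_\gamma$ after $j$ updates. Taking $L'$ in (7) to be a minimizer of $f_\gamma$, for which $\|Y_{L'}\|\le\alpha/\gamma$, gives $\frac38\eta\|G\|_F^2\ge\mu D_j$. Also $\frac38\eta\|G\|_F^2\ge\eta s^2$. So each update satisfies

$$D_j-D_{j+1}\ge\max\{\mu D_j,\ \eta s^2\}.$$

If the loop continues after $j$ updates, it follows that $\eta s^2\le D_j\le\alpha\exp(-\mu j)$. This is impossible for $j=j_\epsilon$.

2) The first loop starts in $\mathcal S_{(\alpha,\gamma_0)}$, and $\mathcal S_{(\alpha,\gamma_k)}\subset\mathcal S_{(\alpha,\gamma_{k+1})}$. So part 1 applies to each stage in turn, and the events above all occur with probability at least $1-\delta$. At the exit of stage $k$,

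$$\|\nabla f_{\gamma_k}(\hat L_k)\|_F^2\le\big(\sqrt{\tau_k/c}+s\big)^2\le\tfrac{16}9\,\tau_k/c\le2\tau_k/c.$$

Apply (7) with $L'=\bar L$. By the definitions of $c$ and $\tau_k$,

$$f_{\gamma_k}(\hat L_k)-f_{\gamma_k}(\bar L)\le\frac{c\,\gamma_{\min}}{2\gamma_k}\cdot\frac{2\tau_k}c=(1-\beta)\alpha\gamma_{\min}.$$

Since $J_{\rm MSE}(\bar L)\ge J^*$ and $\gamma_k\ge\gamma_{\min}$,

$$f_{\gamma_k}(\bar L)-J^*\le\frac{\gamma_k}{\gamma_{\min}}\big(J_{\rm MSE}(\bar L)-J^*+\gamma_{\min}N(\bar L)\big)=\nu\gamma_k.$$

Adding the last two inequalities gives (10). ∎

**Remark 1 (Rates).** As $\epsilon,\delta\to0$, we have $j_\epsilon=O(\ln\frac1\epsilon)$, and (9) is met with

$$T=O\Big(\ln\frac1\epsilon\Big),\qquad M=O\Big(\frac1\epsilon\Big[\ln\frac1\delta+\ln\ln\frac1\epsilon\Big]\Big).$$

This gives the first claim of [9, Theorem 1], with a sum of logarithms in place of their product. The same orders cover a whole run of $K=O(\ln\frac1\epsilon)$ stages. As in [9], the constants depend on the system, $\alpha$, $\gamma_{\min}$ and the stepsize. The conditions $\epsilon\le\tau_k$ lose nothing, since replacing $\epsilon$ by $\min\{\epsilon,(1-\beta)\alpha\gamma_{\min}\}$ changes only constants.

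**Remark 2 (The stated constant).** The last step of the proof in [9] uses $f_{\gamma_k}(L^*)-J_{\rm MSE}(L^*)\le\gamma_k\alpha$, that is, $N(L^*)\le\alpha$. This does not follow from the hypotheses. When it holds, $\nu\le\alpha$, and Theorem 1 gives (6) exactly.

Moreover, $\nu$ does not depend on $\alpha$ or $\gamma_0$, and $\alpha\ge\gamma_0N(L_0)$. So for every system, (6) holds once $\alpha$ or $\gamma_0$ is chosen large enough.

## VI. A Counterexample to the Stated Constant

By the definition of $\nu$, every stabilizing gain satisfies

$$f_{\gamma_{\min}}(L)-J^*\ge\nu\gamma_{\min}.$$

Once the schedule reaches $\gamma_{\min}$, the bound (10) is therefore exact up to the algorithm's own tolerance. If $\nu>(2-\beta)\alpha$, no gain at all satisfies (6) at that stage. We show that this can happen.

Take $n=m=1$, $A=H=R=1$, $\gamma_{\min}\le1/400$ and $Q=q:=\gamma_{\min}/16$. Let $x(0)=0$, and let the noises be independent scaled random signs. Then $\mathcal S=(0,2)$ and

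$$f_\gamma(L)=1+\frac{q+\gamma+(1+\gamma)L^2}{L(2-L)}.$$

Choose $L_0=\gamma_0=1$ and $\alpha=5\ge f_1(1)=4+q$. All hypotheses of [9, Theorem 1] hold, and $L^*$ exists because $J_{\rm MSE}$ diverges at both ends of $\mathcal S$. For every $L\in\mathcal S$,

$$f_\gamma(L)\ge1+\frac{\gamma+L^2}{2L}\ge1+\sqrt\gamma,\qquad\text{while}\qquad J^*\le J_{\rm MSE}(\sqrt q)\le1+2\sqrt q.$$

Consequently,

$$f_{\gamma_{\min}}(L)-J^*\ge\tfrac12\sqrt{\gamma_{\min}}\ge10\gamma_{\min}>(2-\beta)\alpha\gamma_{\min},$$

which contradicts (6). Since $\nu\ge1/(2\sqrt{\gamma_{\min}})$ is unbounded over this family, no constant depending only on $\alpha$, $\beta$ and $\gamma_0$ can repair (6).

## VII. Conclusions

The convergence of Riemannian-regularized Kalman policy optimization follows from one covariance identity, one stable recursion and Hoeffding's inequality. The complexity guarantees and the geometric rate of [9] hold under the original hypotheses and stepsize. The stated gap constant holds when $\nu\le\alpha$ and fails in general, while (10) needs no such condition and does not require an optimal unregularized gain to exist. We have not optimized the dependence of the constants on $\gamma_{\min}$.

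## References

[1] R. E. Kalman, "A new approach to linear filtering and prediction problems," *Journal of Basic Engineering*, vol. 82, pp. 35–45, 1960.

[2] R. Mehra, "On the identification of variances and adaptive Kalman filtering," *IEEE Transactions on Automatic Control*, vol. 15, no. 2, pp. 175–184, 1970.

[3] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proceedings of the 35th International Conference on Machine Learning*, pp. 1467–1476, 2018.

[4] J. Bu, A. Mesbahi, M. Fazel, and M. Mesbahi, "LQR through the lens of first order methods: Discrete-time case," arXiv:1907.08921, 2019.

[5] S. Talebi, A. Taghvaei, and M. Mesbahi, "Duality-based stochastic policy optimization for estimation with unknown noise covariances," arXiv:2210.14878, 2022.

[6] S. Talebi, A. Taghvaei, and M. Mesbahi, "Data-driven optimal filtering for linear systems with unknown noise covariances," in *Advances in Neural Information Processing Systems*, vol. 36, pp. 69546–69585, 2023.

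[7] M. A. Belabbas and A. Olshevsky, "Interpretable gradient descent for the Kalman gain," arXiv:2507.14354, 2025.

[8] B. Song, S. Weissmann, M. Staudigl, and A. Iannelli, "Biased stochastic gradient descent under local geometry, with application to data-driven LQR," arXiv:2602.18933, 2026.

[9] L. Bier and S. Talebi, "Learning Kalman policy for singular unknown covariances via Riemannian regularization," arXiv:2604.05071, 2026.

[10] L. Ljung, *System Identification: Theory for the User*, 2nd ed. Prentice Hall, 1999.

[11] B. T. Polyak, I. A. Kuruzov, and F. S. Stonyakin, "Stopping rules for gradient methods for non-convex problems with additive noise in gradient," arXiv:2205.07544, 2022.

[12] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *The Annals of Probability*, vol. 22, no. 4, pp. 1679–1706, 1994.
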